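# Weighted gradient estimates for control constrained optimal control problems: Anisotropic meshes can create a spurious edge singularity

Claude

*Autonomous unpublished manuscript*

**Abstract** A box constrained control problem for the Poisson equation with Dirichlet conditions is studied in a prism with one reentrant edge and singular exponent $\lambda$. On anisotropic tetrahedral meshes with grading parameter $\mu<\lambda$, the post-processed control is known to converge with order two in $L^2$, provided the target is Hölder continuous and the active set is regular. Under these assumptions we determine how far convergence extends to the norms $\|r^{-\alpha}\nabla\cdot\|_{L^2}$, where $r$ is the distance to the edge. The exact solution has finite norm for all $\alpha<\lambda$, but the discrete threshold is $\alpha^*=\mu(1+\lambda-\mu)<\lambda$. For $\alpha<\alpha^*$ the method converges on every such family of meshes. For $\alpha>\alpha^*$ there are families on which the discrete adjoint state blows up whenever the exact one is not in $H^2$. So does the control if the constraints are inactive at the edge. On suitable families this also happens in $C^{0,\alpha}$ for $\alpha>\alpha^*$ and in $W^{1,q}$ for $1-2/q>\alpha^*$, and the discrete boundary flux blows up in $L^2$ if $\alpha^*<1/2$.

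**Key Words** Edge singularities, anisotropic finite elements, weighted Sobolev spaces, lower bounds, divergence, optimal control.

**AMS subject classification** 65N30, 65N12, 49M25

## 1 Introduction

Let $\Omega=G\times Z$, where $Z=(0,1)$ and $G$ is a bounded Lipschitz polygon whose only non-convex corner lies at the origin and has angle $\omega\in(\pi,2\pi)$. We write $\lambda=\pi/\omega$, $r$ for the distance to the $x_3$-axis, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Our subject is the problem

$$\min_{u_a\le u\le u_b}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2, \tag{1.1}$$

where $y=Su$ solves $-\Delta y=u$ in $\Omega$, $y=0$ on $\Gamma=\partial\Omega$. The numbers $\nu>0$ and $u_a<u_b$ are given, and $y_d$ is Hölder continuous. With $\Pi$ denoting the projection onto $[u_a,u_b]$, the solution is characterized by

$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Pi(-\bar p/\nu). \tag{1.2}$$

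Meyer and Rösch [13] combined piecewise constant controls and piecewise linear states with the post-processing step $\tilde u_h=\Pi(-\bar p_h/\nu)$. Apel, Sirch and Winkler [4] analysed this method on meshes obtained by extruding a graded triangulation of $G$ and splitting the resulting pentahedra into tetrahedra. Under an assumption on the active set they proved $\|\bar u-\tilde u_h\|\le ch^2$ for every grading parameter $\mu<\lambda$. Their proof uses weighted bounds for the exact adjoint state, in particular

$$r^{-\alpha}\nabla\bar p\in L^2(\Omega),\qquad r^{1-\alpha}\nabla\bar p\in L^\infty(\Omega)\qquad\text{for all }\alpha<\lambda. \tag{1.3}$$

It also uses the boundedness of the discrete solution operator $S_h$ from $L^2(\Omega)$ into $H^1(\Omega)\cap L^\infty(\Omega)$. We ask whether convergence and stability extend to the norms in (1.3).

Experience with isotropic meshes of convex domains suggests that they do. There the Galerkin projection is stable in $W^{1,\infty}$ on mildly graded meshes [6], in $W^{1,q}$ on plane meshes graded towards corners [12], and in Muckenhoupt weighted spaces on quasi-uniform meshes [7]. For anisotropic meshes near edges, the estimates known to us concern unweighted $H^1$- and $L^2$-norms, see [1, 2, 3]. The closest negative results are due to Kopteva [10, 11]. She showed that the choice of diagonals in an anisotropic plane triangulation can reduce the pointwise order from two to one.

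We show that on the meshes of [4] convergence itself can be lost. The critical exponent is

$$\alpha^*=\mu\vartheta=\lambda-(\lambda-\mu)(1-\mu),\qquad\text{where }\vartheta=1+\lambda-\mu. \tag{1.4}$$

Under the assumption (3.5) on the active set, the worst order of $\|r^{-\alpha}\nabla(\bar p-\bar p_h)\|$ over all these mesh families is $(\alpha^*-\alpha)/\mu$, provided $\mu(\lambda-\mu)\le\alpha<\lambda$ and $\bar p\notin H^2(\Omega)$. This order is negative for $\alpha>\alpha^*$, and $\alpha^*$ tends to zero as the grading becomes stronger. The same construction gives, for every $q>2$, meshes of a cube that satisfy the maximum angle condition and on which the Galerkin approximations of a polynomial are unbounded in $W^{1,q}$.

The cause is the splitting of the pentahedra. On functions that change sign from one mesh plane to the next, it produces an anisotropic diffusion in the cross-section. If the triangles are elongated towards the edge, the radial diffusion exceeds the angular one. This is the operator from the example of Meyers [14], and its singular exponent $\kappa$ is smaller than $\lambda$. If the splitting is mirrored from layer to layer, the true singularity excites this spurious one. Unsplit pentahedra are stable for all $\alpha<\lambda$.

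Our lower bounds hold on particular families, whose plane shape regularity constant is independent of $h$ but grows as $\alpha$ approaches $\alpha^*$. Matching upper bounds are proved in the weighted $L^2$-scale only. The Neumann problem is not treated.

Section 2 provides the regularity that we need. Section 3 describes the discretization and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains examples.

## 2 Regularity results

We fix $\mu\in(0,\lambda)$. Let $(r,\varphi)$ be polar coordinates for $x'=(x_1,x_2)$, and let $R$ be such that $G\cap\{r<R\}$ is the sector $0<\varphi<\omega$. We denote the gradient in $x'$ by $\nabla'$ and the norm of $L^2(K)$ by $\|\cdot\|_K$, and we set

$$\Omega_\rho=\Omega\cap\{r<\rho\},\qquad Y=r^\lambda\sin\lambda\varphi,\qquad Dy=r^{1-\mu}|\nabla'^2y|+|\nabla\partial_3y|.$$

For $v\in H^1_0(G)$, the Poincaré inequality in $\varphi$ gives

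$$\|v/r\|_{G\cap\{r<\rho\}}\le\lambda^{-1}\|\nabla'v\|_{G\cap\{r<\rho\}},\qquad\rho\le R. \tag{2.1}$$

Consequently $\|v/r\|_G\le c\|\nabla'v\|_G$. Let $\sigma(r)>0$ be a Lipschitz function that is constant for $r\ge R$ and satisfies $|\sigma'|\le\gamma\sigma/r$ with $\gamma<\lambda$. Applying (2.1) to $\sigma v$ yields

$$\int_G\nabla'v\cdot\nabla'(\sigma^2v)=\|\nabla'(\sigma v)\|_G^2-\|\sigma'v\|_G^2\ge c\left(\|\sigma\nabla'v\|_G^2+\|\sigma v/r\|_G^2\right), \tag{2.2}$$

where $c>0$ depends only on $G$ and $\gamma$.

**Lemma 2.1.** *Let $y=Sf$ with $f\in L^2(\Omega)$. Then $\partial_ny\in L^2(\Gamma)$ and*

$$\|Dy\|+\|r^{-\gamma}\nabla y\|\le c\|f\|\qquad\text{for }\gamma<\lambda. \tag{2.3}$$

*If $f\in L^\infty(\Omega)$, there are $g\in L^2(Z)$ and $\eta\in(0,\mu)$ such that*

$$\|r^{1-\mu}\nabla'^2(y-gY)\|_{\Omega_\rho}+\|\nabla\partial_3y\|_{\Omega_\rho}\le c\rho^{\lambda-\mu+\eta},\qquad\rho\le R. \tag{2.4}$$

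*If $y\notin H^2(\Omega)$, then $g\ne0$.*

*Proof.* Expand $y=\sum_jy_j(x')\sin j\pi x_3$, so that $-\Delta'y_j+(j\pi)^2y_j=f_j$. Testing with $\sigma^2y_j$ and using (2.2) gives $j^2\|\sigma y_j\|_G+j\|\sigma\nabla'y_j\|_G\le c\|\sigma f_j\|_G$. Hence

$$\|\sigma\nabla\partial_3y\|\le c\|\sigma f\|. \tag{2.5}$$

Let $\chi_0(r)\ge0$ be a smooth cut-off function that is supported in $r<R$ and equals one near $r=0$. By [8, Chapter 4], every $v\in H_0^1(G)$ with $\Delta'v\in L^2(G)$ has the form $v=g\chi_0Y+w$ with $|g|+\|w\|_{H^2(G)}\le c\|\Delta'v\|_G$. By (2.5) with $\sigma=1$, this applies to almost every slice of $y$. Thus $y=g(x_3)\chi_0Y+w$ with

$$\|g\|_Z+\|w\|_{L^2(Z;H^2(G))}+\|\partial_3y\|_{H^1(\Omega)}\le c\|f\|.$$

Since $1/2<\lambda<1$ and $H^1(G)\hookrightarrow L^q(G)$ for all $q<\infty$, all assertions except (2.4) follow.

The first term in (2.4) is at most $c\rho^{1-\mu}$. For the second we use (2.5) with $\sigma=(\min\{r,R\}+s)^{-\gamma}$, $\gamma=\lambda-\mu/2$, and let $s\to0$. This gives the bound $c\rho^\gamma$, so we can take $\eta=\min\{1-\lambda,\mu/2\}$. □

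From (2.3) and (2.4) we obtain

$$\|Dy\|_{\Omega_\rho}\le c\rho^{\lambda-\mu}\qquad\text{for all }\rho>0. \tag{2.6}$$

## 3 Discretization

Let $1/h\in\mathbb N$. We start from conforming, shape regular triangulations $\{\tau\}$ of $G$. The diameter $h_\tau$ and the distance $r_\tau$ to the origin are related by

$$h_\tau\sim h^{1/\mu}\ \text{ if }r_\tau=0,\qquad h_\tau\sim hr_\tau^{1-\mu}\ \text{ if }r_\tau>0. \tag{3.1}$$

The planes $x_3=kh$ cut the sets $\tau\times Z$ into pentahedra. Each of these is split into three tetrahedra, without new nodes, so that the mesh is conforming. We call such a family *admissible*. These are the meshes of [4]. Constants may depend on the family but never on $h$.

Call the two triangular faces of a pentahedron level 0 and level 1. For a suitable order $P_1,P_2,P_3$ of the vertices of $\tau$, the three tetrahedra are

$$T_1=[P_1^0,P_2^0,P_3^0,P_3^1],\quad T_2=[P_1^0,P_2^0,P_2^1,P_3^1],\quad T_3=[P_1^0,P_1^1,P_2^1,P_3^1], \tag{3.2}$$

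where the superscript indicates the level. They have equal volume. Define the uniformly bounded matrix $M_\tau$ by

$$M_\tau\xi\cdot(P_2-P_1)=\xi\cdot(P_2-P_1),\qquad M_\tau\xi\cdot(P_3-P_2)=-\xi\cdot(P_3-P_2)\qquad(\xi\in\mathbb R^2).$$

If a continuous piecewise linear function $v_h$ has the traces $m+d$ on level 0 and $m-d$ on level 1, then

$$\nabla'v_h=\nabla'm+\begin{cases}\nabla'd&\text{on }T_1,\\ M_\tau\nabla'd&\text{on }T_2,\\-\nabla'd&\text{on }T_3,\end{cases}\qquad\partial_3v_h=\pm\frac2h\,d(P_{4-i})\ \text{ on }T_i. \tag{3.3}$$

The sign depends only on which level is the upper one.

Each tetrahedron $T$ has three edges with uniformly linearly independent directions, namely those of $P_2-P_1$, $P_3-P_2$ and the $x_3$-axis. Thus the maximum angle condition holds. Rolle's theorem on these edges shows that the nodal interpolant satisfies

$$\|\nabla(w-I_hw)\|_{L^\infty(T)}\le ch\|\nabla^2w\|_{L^\infty(T)}. \tag{3.4}$$

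Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions and $a(v,w)=(\nabla v,\nabla w)$. Define $S_hf\in V_h$ by $a(S_hf,v_h)=(f,v_h)$ for all $v_h\in V_h$. The discrete control $\bar u_h$ solves (1.1) among piecewise constant functions, with $S_h$ in place of $S$. We set

$$\bar y_h=S_h\bar u_h,\qquad\bar p_h=S_h(\bar y_h-y_d),\qquad\tilde u_h=\Pi(-\bar p_h/\nu).$$

For $y_h=S_hf_h$, the discrete flux $\partial_n^hy_h$ is the continuous piecewise linear function on $\Gamma$ with $(\partial_n^hy_h,v_h)_\Gamma=a(y_h,v_h)-(f_h,v_h)$ for all continuous piecewise linear $v_h$.

We assume that the set $\Sigma=\{x\in\Omega:-\bar p(x)/\nu\in\{u_a,u_b\}\}$ satisfies

$$|\{x\in\Omega:\operatorname{dist}(x,\Sigma)\le s\}|\le cs\qquad\text{for }s>0. \tag{3.5}$$

Then the elements on which $\bar u$ has a kink have total volume $O(h)$, as required in [4]. By [4, Theorem 3.8], every admissible family therefore satisfies

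$$\|\bar y-\bar y_h\|+\|\bar p-\bar p_h\|+\|\bar u-\tilde u_h\|\le ch^2. \tag{3.6}$$

**Theorem 3.1.** *Assume (3.5). On every admissible family and for $0\le\alpha<\lambda$,*

$$\|r^{-\alpha}\nabla(\bar p-\bar p_h)\|\le ch^{\min\{1,(\alpha^*-\alpha)/\mu\}}. \tag{3.7}$$

*Moreover, $\|r^{-\alpha^*}\nabla\tilde u_h\|$ is bounded, and $\|r^{-\alpha}\nabla(\bar u-\tilde u_h)\|\to0$ for $\alpha<\alpha^*$.*

The proof is given in Section 4. Our main result says that an error of size almost $h^\vartheta$ can be concentrated in a tube that is hardly wider than the elements at the edge.

**Theorem 3.2.** *For every $\varepsilon\in(0,1/\mu-1)$ there is an admissible family, depending only on $\Omega$, $\mu$ and $\varepsilon$, with the following property. Assume (3.5) and $\bar p\notin H^2(\Omega)$. Let $e_h$ be $\bar p-\bar p_h$ or $\bar p_h$. If $u_a<0<u_b$, then $e_h$ may also be $\bar u-\tilde u_h$ or $\tilde u_h$. Then, for all sufficiently small $h$,*

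$$\|\nabla e_h\|_{\Omega_\rho}\ge h^{\vartheta+\varepsilon}\qquad\text{with }\rho=h^{1/\mu-\varepsilon}, \tag{3.8}$$

$$\|\partial_n\bar p-\partial_n^h\bar p_h\|_\Gamma\ge h^{(\alpha^*-1/2)/\mu+\varepsilon}. \tag{3.9}$$

The proof is given in Section 5.

**Corollary 3.3.** *In the situation of Theorem 3.2, let $0<\alpha<1$ and $q=2/(1-\alpha)$. Then each of the norms*

$$\|r^{-\alpha}\nabla e_h\|,\qquad\|\nabla e_h\|_{L^q(\Omega)},\qquad\|r^{1-\alpha}\nabla e_h\|_{L^\infty(\Omega)}$$

*is at least $ch^{(\alpha^*-\alpha)/\mu+2\varepsilon}$. For the choices $e_h=\bar p_h$ and $e_h=\tilde u_h$, so is $\|e_h\|_{C^{0,\alpha}(\bar\Omega)}$.*

*Proof.* By Hölder's inequality, $\|\nabla e_h\|_{\Omega_\rho}$ is bounded by $c\rho^\alpha$ times each of the three norms. All mesh edges have length at least $ch^{1/\mu}$. Hence a piecewise linear function satisfies $|\nabla e_h|\le ch^{(\alpha-1)/\mu}\|e_h\|_{C^{0,\alpha}}$, and so $\|\nabla e_h\|_{\Omega_\rho}\le ch^{\alpha/\mu-\varepsilon}\|e_h\|_{C^{0,\alpha}}$. This also applies to $\tilde u_h$, because the proof of Theorem 3.2 shows that $\tilde u_h=-\bar p_h/\nu$ for $r<h$. Now use (3.8). □

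Thus the exponent $(\alpha^*-\alpha)/\mu$ in (3.7) cannot be increased. Since $\alpha^*\to0$ as $\mu\to0$, the spaces $H^1$ and $L^\infty$ in the stability result [4, Lemma 3.2] cannot be replaced, for all $\mu<\lambda$, by any $W^{1,q}$ with $q>2$ or by any Hölder space. For a fixed $\mu$ we have the following result.

**Theorem 3.4.** *Let $0\le\alpha<\lambda$. The estimate*

$$\|r^{-\alpha}\nabla S_hf\|\le c\|f\|\qquad\text{for all }f\in L^2(\Omega)\text{ and all }h \tag{3.10}$$

*holds on every admissible family if and only if $\alpha\le\mu$. For $\alpha>\mu$ it fails on a family whose layers are translates of each other. If the pentahedra are left unsplit and carry the space $\mathcal P_1(x')\otimes\mathcal P_1(x_3)$, then (3.10) holds for all $\alpha<\lambda$.*

**Remark 3.5.** Condition (3.5) enters only through the bound for $\bar y-\bar y_h$ in (3.6). For the variational discretization of Hinze [9], this bound follows from [4, (1.10) and Lemma 3.1]. Theorems 3.1 and 3.2 therefore hold for that method without (3.5).

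## 4 Properties of the operators $E_h$ and $S_h$

We use a simple relative of the quasi-interpolants in [1, 3]. Extend $y$ by odd reflection across $x_3=0$ and $x_3=1$, and put

$$y_k(x')=\frac1{2h}\int_{(k-1)h}^{(k+1)h}y(x',x_3)\,dx_3.$$

Let $E_hy$ be the piecewise linear function with the nodal values of $y_k$ in the plane $x_3=kh$. For $y=Sf$ we have $y_k\in W^{2,1}(G)\hookrightarrow C(\bar G)$ and $E_hy\in V_h$.

**Lemma 4.1.** *Let $Q=\tau\times(kh,(k+1)h)$ and $Q^*=\tau\times((k-1)h,(k+2)h)$. If $y\in H^1(Q^*)$ and $Dy\in L^2(Q^*)$, then*

$$\|\nabla(y-E_hy)\|_Q\le ch\|Dy\|_{Q^*}.$$

*Proof.* By (3.1) we have $\|r^{\mu-1}\|_\tau\le ch$ for all $\tau$. The embedding $W^{2,1}(\tau)\hookrightarrow H^1(\tau)\cap C(\bar\tau)$ and scaling therefore give

$$\|\nabla'(v-I_hv)\|_\tau+\|v-I_hv\|_{L^\infty(\tau)}\le c\|\nabla'^2v\|_{L^1(\tau)}\le ch\|r^{1-\mu}\nabla'^2v\|_\tau. \tag{4.1}$$

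Together with the Poincaré inequality in $x_3$, this yields $\|\nabla'(y-I_hy_j)\|_Q\le ch\|Dy\|_{Q^*}$ for $j=k,k+1$. Hence $v=y_{k+1}-y_k$ satisfies $\|\nabla'I_hv\|_Q\le ch\|Dy\|_{Q^*}$. By (3.3), $|\nabla'(E_hy-I_hy_k)|\le c|\nabla'I_hv|$. This proves the bound for $\nabla'$.

On each tetrahedron, $\partial_3E_hy=v(P_i)/h$ for some $i$. By (4.1) and the bound for $\nabla'I_hv$, we have $\|v-v(P_i)\|_Q\le ch_\tau h\|Dy\|_{Q^*}$. Finally, $v/h$ is a weighted mean of $\partial_3y$ over the height of $Q^*$, so $\|\partial_3y-v/h\|_Q\le ch\|\partial_3^2y\|_{Q^*}$. □

The next proof follows the method of weighted norms [15].

**Lemma 4.2.** *For $y=Sf$ with $f\in L^2(\Omega)$ and for $0\le\gamma<\lambda$,*

$$\|(r+h)^{-\gamma}\nabla(y-S_hf)\|+\|(r+h)^{-\gamma}\nabla(y-E_hy)\|\le ch\|(r+h)^{-\gamma}Dy\|.$$

*Proof.* The bound for the second term follows from Lemma 4.1. Let $\phi$ be smooth and concave, with $\phi(r)=r$ for $r\le R/2$ and $\phi$ constant for $r\ge R$. For a large constant $\Lambda$ put

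$$\varrho=(\phi(r)^2+\Lambda^2h^2)^{1/2},\qquad\sigma=\varrho^{-\gamma}.$$

Since $0\le r\phi'\le\phi$, inequality (2.2) applies. The function $\varrho\ge\max\{\Lambda h,cr\}$ varies at most by a factor two on each element. Moreover, $|\nabla^j\sigma^2|\le c\sigma^2\varrho^{-j}$ for $j=1,2$, with $c$ independent of $\Lambda$.

Set $v_h=S_hf-E_hy$, $w=\sigma^2v_h$ and $X=\|\sigma\nabla v_h\|+\|\sigma v_h/r\|$. From (3.4) and $|T|^{1/2}\|v_h\|_{L^\infty(T)}\le c\|v_h\|_T$ we obtain

$$\|\sigma^{-1}\nabla(w-I_hw)\|\le c\Lambda^{-1}X,\qquad\|\sigma^{-1}\nabla I_hw\|\le cX. \tag{4.2}$$

Now (2.2) and Galerkin orthogonality give

$$cX^2\le a(v_h,w)=a(v_h,w-I_hw)+a(y-E_hy,I_hw)\le C\Lambda^{-1}X^2+C\|\sigma\nabla(y-E_hy)\|X.$$

We fix $\Lambda$ so large that the first term can be absorbed. The assertion follows since $\sigma\sim(r+h)^{-\gamma}$. □

From now on we consider the situation

$$y=Sf\text{ satisfies (2.4)},\qquad y_h=S_hf_h,\qquad\|f-f_h\|=o(h^\vartheta). \tag{4.3}$$

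It includes $y=\bar p$, $y_h=\bar p_h$, because $\bar y-y_d$ is bounded, (3.6) holds and $\vartheta<2$. We use Lemmas 4.1 and 4.2, the bound $\|\nabla S_h(f-f_h)\|=o(h^\vartheta)$, and (2.6) summed over dyadic values of $\rho$. This gives

$$\|\nabla(y-E_hy)\|_{\Omega_\rho}\le ch\rho^{\lambda-\mu}\qquad\text{for }\rho\ge h^{1/\mu}, \tag{4.4}$$

$$\|(r+h)^{-\gamma}\nabla(y-y_h)\|\le ch^{\min\{1,\vartheta-\gamma\}}\qquad\text{for }0\le\gamma<\lambda,\ \gamma\ne\lambda-\mu. \tag{4.5}$$

Choosing $\gamma>\lambda-\mu$ we conclude

$$\|\nabla(y-y_h)\|_{\Omega_\rho}+\|\nabla(y_h-E_hy)\|_{\Omega_\rho}\le ch^\vartheta(1+\rho/h)^\lambda\qquad\text{for all }\rho>0. \tag{4.6}$$

We also need an inverse inequality. For $0\le\alpha<1$ and $r_\tau=0$ we have $\int_\tau r^{-2\alpha}\le c|\tau|h^{-2\alpha/\mu}$. Hence, on every element,

$$\|r^{-\alpha}\nabla v_h\|_T\le c\|(r+h^{1/\mu})^{-\alpha}\nabla v_h\|_T\qquad\text{for }v_h\in V_h. \tag{4.7}$$

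*Proof of Theorem 3.1.* We estimate the $L^2$-norm of $r^{-\alpha}\nabla(y-y_h)$ in three regions.

For $r\ge h$ we use (4.5). We take $\gamma=\alpha$ if $\alpha<\lambda-\mu$, and $\alpha<\gamma<\min\{\lambda,\alpha/\mu\}$ otherwise. The result is $c(h+h^{\vartheta-\alpha/\mu})$.

For $h^{1/\mu}\le r\le h$, estimate (4.6) gives $ch^{\vartheta-\alpha/\mu}$.

For $r\le h^{1/\mu}$ we treat $y$ and $y_h$ separately. The contribution of $y$ is at most $ch^{\vartheta-\alpha/\mu}$ by (2.3) with $\gamma=\max\{\alpha,\alpha^*\}$. On the union of the elements meeting this region, the $L^2$-norm of $\nabla y_h$ is at most $ch^\vartheta$, by (4.6) and by (2.3) with $\gamma=\alpha^*$. An application of (4.7) completes the proof of (3.7).

Since $|\nabla\tilde u_h|\le|\nabla\bar p_h|/\nu$, the norm $\|r^{-\alpha^*}\nabla\tilde u_h\|$ is bounded. The map $\Pi$ is continuous in $H^1(\Omega)$, so $\|\nabla(\bar u-\tilde u_h)\|\to0$. Hölder's inequality gives convergence for $0<\alpha<\alpha^*$. □

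*Proof of the positive statements of Theorem 3.4.* Let $y=Sf$. By (4.7), (2.3) and Lemma 4.2 with $\gamma=0$,

$$\|r^{-\alpha}\nabla S_hf\|\le c\|r^{-\alpha}\nabla y\|+ch^{-\alpha/\mu}\|\nabla(y-S_hf)\|\le c(1+h^{1-\alpha/\mu})\|f\|.$$

This proves (3.10) for $\alpha\le\mu$.

For unsplit pentahedra we repeat the proof of Lemma 4.2 with $v_h=S_hf$, with $\gamma=\alpha$, and with $\Lambda h^{1/\mu}$ in place of $\Lambda h$. Then $h_\tau\le c\Lambda^{-\mu}\varrho$ on $\tau$. As $w=\sigma^2v_h$ is linear in $x_3$ on each layer, $I_hw$ is its plane interpolant on every slice. So the error in $\nabla'$ is bounded by $ch_\tau\max_\tau|\nabla'^2w|$. The error in $\partial_3$ equals $(1-I_h)(\sigma^2\partial_3v_h)$ and is bounded by $ch_\tau\varrho^{-1}\sigma^2\max_\tau|\partial_3v_h|$. Thus (4.2) holds with $\Lambda^{-\mu}$ in place of $\Lambda^{-1}$, and we get $\|\sigma\nabla S_hf\|\le c\|\sigma\nabla y\|$. We conclude with (2.3) and (4.7), which also holds on pentahedra. □

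## 5 Proof of the lower bounds

We first construct the meshes. Fix $t\in(0,1)$ and put

$$a_r=\frac{2+t^{-2}}3,\qquad a_\varphi=\frac{2+t^2}3,\qquad\kappa=\lambda\sqrt{a_\varphi/a_r}. \tag{5.1}$$

Note that $\kappa\to0$ as $t\to0$. We always assume $\kappa<\min\{\lambda-\mu,1/2\}$.

Let $n_0$ be a large fixed integer and $\delta_l=2^{-l}\omega/(4tn_0)$. Let $N_l$ be the smallest even integer with $N_l\delta_l\ge\mu^{-1}\log2$. Define $r_0=h^{1/\mu}$ and $r_{l+1}=r_l\exp(N_l\delta_l)$, and stop at the last index $L$ with $r_L\le R/2$. Since $\sum_l\delta_l<\infty$,

$$r_l\sim(2^lh)^{1/\mu},\qquad\text{that is,}\qquad2^{-l}\sim hr_l^{-\mu}. \tag{5.2}$$

In the $(\log r,\varphi)$-plane, the points $(\log r_l+i\delta_l,\,jt\delta_l)$ with $i+j$ even are the vertices of a tiling by isosceles triangles. These have height $\delta_l$ and a base of length $2t\delta_l$ in the $\varphi$-direction. For $0\le l<L$ we take the part with $0\le i\le N_l$ and $0\le\varphi\le\omega$. The triangles crossing $\varphi=0$ or $\varphi=\omega$ are thereby halved along their axes. We also halve those with base on $i=N_l$, so that consecutive parts match.

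Transfer the vertices to $G$ and join them by straight edges. The exponential map is conformal, so for large $n_0$ we obtain shape regular triangulations of blocks $G_0,\dots,G_{L-1}$. On $G_l$ we have $r\sim r_l$ and $h_\tau\sim2^{-l}r_l$. We join the nodes on $r=r_0$ to the origin and fill the rest of $G$ with a matching quasi-uniform triangulation of size $h$. By (5.2), condition (3.1) holds.

Number the nodes so that $\min\{\varphi,\omega-\varphi\}$ is nondecreasing among the nodes of the blocks, and use this order in (3.2). A global numbering makes the splitting conforming. In the *mirrored* mesh, level 0 of each layer is the plane $x_3=kh$ with even $k$. In the *translated* mesh, it is the lower plane. Both families are admissible.

A triangle of $G_l$ is called *good* if $l\ge1$, it has not been halved, and it does not meet the rays $\varphi=0,\omega/2,\omega$. Put $\epsilon=2^{-l}$ on the good triangles of $G_l$ and $\epsilon=1$ on the others. There are only $O(2^l)$ of the latter, hence

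$$\int_{G_l}\epsilon^2\le\int_{G_l}\epsilon\le c2^{-l}r_l^2. \tag{5.3}$$

In a good triangle, $P_2$ is the apex. Let $s=1$ if it points outwards and $s=-1$ otherwise. Let $t'=t\operatorname{sign}(\cos\lambda\varphi)$ and $\ell=r\delta_l$. In the frame $(e_r,e_\varphi)$ at any point of $\tau$ we have, up to errors $O(2^{-l})$,

$$\frac{P_2-P_1}\ell=(s,t'),\qquad\frac{P_3-P_2}\ell=(-s,t'),\qquad M_\tau=s\begin{pmatrix}0&t'\\1/t'&0\end{pmatrix}. \tag{5.4}$$

Consequently, on all triangles of the blocks,

$$A_\tau:=\tfrac13(2I+M_\tau^TM_\tau)=A+O(\epsilon),\qquad A:=a_re_re_r^T+a_\varphi e_\varphi e_\varphi^T.$$

The next lemma shows that functions alternating in $x_3$ are governed by the operator

$$\mathcal L=-\operatorname{div}'(A\nabla')+4h^{-2}=-r^{-2}\left(a_r(r\partial_r)^2+a_\varphi\partial_\varphi^2\right)+4h^{-2}.$$

Fix a nonzero $\psi\in C_0^\infty(Z)$. For a function $z$ on $\bar G$, let $z_h$ be the continuous piecewise linear function with the nodal values $(-1)^k\psi(kh)z(x')$ in the plane $x_3=kh$.

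**Lemma 5.1.** *Let $z\in C^2(\bar G)$ vanish outside the blocks, and suppose that*

$$(1+r/h)^2\left(|z|+r|\nabla'z|+r^2|\nabla'^2z|\right)\le W_l,\qquad r^2|\mathcal Lz|\le F_l\qquad\text{on }G_l. \tag{5.5}$$

*Then, on the mirrored and on the translated mesh, $\|\nabla z_h\|_{G_l\times Z}\le cW_l$ and*

$$|a(v_h,z_h)|\le c\sum_l\left(2^{-l/2}W_l+F_l\right)\|\nabla v_h\|_{\Omega_{2r_{l+1}}}\qquad\text{for all }v_h\in V_h.$$

*Proof.* The first assertion follows from (3.3). For the second, consider a layer whose level 0 is $x_3=kh$. Let $\zeta=I_hz$, and let $\hat z$ be the piecewise linear function with the traces $\zeta$ on level 0 and $-\zeta$ on level 1. Then

$$|\nabla(z_h-(-1)^k\psi(kh)\hat z)|\le chW_l/r_l\qquad\text{over }G_l. \tag{5.6}$$

Since $h\le c2^{-l}$, it suffices to treat $\hat z$. Let $m\pm d$ be the traces of $v_h$. By (3.3), the integral of $\nabla v_h\cdot\nabla\hat z$ over the layer equals $h(H_1+H_2/3)$, where

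$$H_1=\sum_\tau|\tau|\Big(A_\tau\nabla'\zeta\cdot\nabla'd+\frac4{3h^2}\sum_{i=1}^3(\zeta d)(P_i)\Big),\qquad H_2=\sum_\tau|\tau|M_\tau\nabla'\zeta\cdot\nabla'm.$$

On $\tau\subset G_l$ we have $|A_\tau\nabla'\zeta-A\nabla'z|\le c\epsilon W_l/r_l$ and $h^{-2}|\zeta(P_i)-z|\le c\epsilon W_l/r_l^2$. Since $d\in H_0^1(G)$, integration by parts gives

$$\Big|H_1-\int_Gd\,\mathcal Lz\Big|\le c\sum_l\frac{W_l}{r_l}\int_{G_l}\epsilon\left(|\nabla'd|+|d|/r\right).$$

In $H_2$ we use a cancellation between adjacent triangles, as in superconvergence theory [5]. For a good triangle write

$$|\tau|M_\tau\nabla'\zeta=b_\tau(P_2-P_1)+b_\tau'(P_3-P_2),\qquad|b_\tau|+|b'_\tau|\le ch_\tau W_l/r_l.$$

Its contribution to $H_2$ is $b_\tau(m(P_2)-m(P_1))+b_\tau'(m(P_3)-m(P_2))$. Suppose that the neighbour $\tau'$ across $P_2P_3$ is good. Then its ordered vertices are $P_2,P_3,P_4$, and it has the same $t'$ and the opposite $s$. By (5.4) and (5.5),

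$$|b_\tau'+b_{\tau'}|\le c2^{-l}h_\tau W_l/r_l.$$

So the two terms belonging to the common edge cancel up to a factor $2^{-l}$. Every unpaired term belongs to an edge of a triangle of the same block that is not good. There we bound the difference of $m$ by $ch_\tau|\nabla'm|$, with the gradient taken on that triangle. Altogether,

$$|H_2|\le c\sum_l\frac{W_l}{r_l}\int_{G_l}\epsilon|\nabla'm|.$$

The Cauchy–Schwarz inequality, (5.3) and (2.1) now yield

$$|H_1|+|H_2|\le c\sum_l\left(2^{-l/2}W_l+F_l\right)\big\||\nabla'm|+|\nabla'd|\big\|_{G\cap\{r<r_{l+1}\}}.$$

By (3.3), the sum of $h(\|\nabla'm\|_\tau^2+\|\nabla'd\|_\tau^2)$ over all layers is at most $c\|\nabla v_h\|^2_{\tau\times Z}$. Summation over the layers completes the proof. □

We now choose $z$. Let $K_\kappa$ be the modified Bessel function of the second kind [16, Chapter 10], and set

$$B(r)=K_\kappa\Big(\frac{2r}{h\sqrt{a_r}}\Big),\qquad W(r)=(r/h)^{-\kappa}(1+r/h)^{-\lambda-1}.$$

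Then $B>0$, $B'<0$ and $\mathcal L(Be^{\pm i\lambda\varphi})=0$. The functions $r^jB^{(j)}$ are $O((r/h)^{-\kappa})$ for $r\le h$ and decay exponentially in $r/h$. Let $\chi(r)$ be a smooth function that equals one on $G_1,\dots,G_{L-2}$, vanishes outside the blocks, and satisfies $|\chi^{(j)}|\le cr^{-j}$. From now on,

$$z=\chi B\sin\lambda\varphi.$$

Then $z_h\in V_h$ and $\|z_h\|\le c$. The function $\mathcal Lz$ vanishes except on $G_0$ and $G_{L-1}$, and it is exponentially small on $G_{L-1}$. So (5.5) holds with $W_l=cW(r_l)$ and $F_l=c2^{-l/2}W(r_l)$.

Put $\beta=\kappa+\mu/2$ and $\rho_h=h^{(1+2\kappa)/(\mu+2\kappa)}$. The exponent of $\rho_h$ lies in $(1,1/\mu)$ and tends to $1/\mu$ as $t\to0$. By (5.2),

$$2^{-l/2}W(r_l)\le c(\rho_h/r_l)^\beta(1+r_l/h)^{-\lambda}. \tag{5.7}$$

**Lemma 5.2.** *Suppose that $v_h\in V_h$ and $X_h>0$ satisfy, with positive constants independent of $h$,*

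$$|a(v_h,z_h)|\ge c_1X_h,\qquad\|\nabla v_h\|_{\Omega_\rho}\le c_2X_h(1+\rho/h)^\lambda\quad\text{for all }\rho>0.$$

*Then, on both meshes, there are $c,C>0$ such that*

$$\|\nabla v_h\|_{\Omega_{C\rho_h}}\ge ch^{\kappa/\mu}X_h,\qquad\|r^{-\alpha}\nabla v_h\|\ge c\rho_h^{-\alpha}X_h\quad\text{for each fixed }\alpha>\beta.$$

*Proof.* Insert (5.7) into Lemma 5.1. The terms with $r_l>C_1\rho_h$ sum to at most $cC_1^{-\beta}X_h$. For large $C_1$ they can be absorbed, and we are left with

$$X_h\le c\sum_{r_l\le C_1\rho_h}(\rho_h/r_l)^\beta\|\nabla v_h\|_{\Omega_{2r_{l+1}}}.$$

The first assertion follows since $(\rho_h/r_0)^\beta=h^{\kappa-\kappa/\mu}$. The second follows from $\|\nabla v_h\|_{\Omega_\rho}\le\rho^\alpha\|r^{-\alpha}\nabla v_h\|$. □

It remains to show that the true singularity excites the alternating mode.

**Lemma 5.3.** *Let $y$ satisfy (2.4) with $\int_Zg\psi\ne0$. On the mirrored mesh, $|a(y-E_hy,z_h)|\ge ch^\vartheta$ for small $h$.*

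*Proof.* Because $\kappa<\lambda-\mu$, we have

$$\sum_lhr_l^{\lambda-\mu+\eta'}W(r_l)\le ch^{\vartheta+\eta'}\qquad\text{for }0\le\eta'\le\mu. \tag{5.8}$$

Let $g_k$ be the mean of $g$ over $(kh,(k+1)h)$, and extend $g$ by odd reflection. By density of smooth functions, $\sum_k\|g-g_k\|^2_{((k-1)h,(k+2)h)}\to0$. On the $k$-th layer write

$$y-E_hy=g_k(Y-I_hY)+(1-E_h)(y-g_kY).$$

Apply Lemma 4.1 to the last term. By (2.4), the norm of its gradient in $L^2(G_l\times Z)$ is at most $chr_l^{\lambda-\mu}(r_l^\eta+o(1))$, uniformly in $l$. By (5.8) it contributes $o(h^\vartheta)$ to $a(y-E_hy,z_h)$. So does the remainder in (5.6). On the mirrored mesh the sign in (5.6) is always $+1$. Hence

$$a(y-E_hy,z_h)=\Big(\int_Zg\psi+o(1)\Big)\sum_\tau J_\tau+o(h^\vartheta),\qquad J_\tau=\frac1h\int_Q\nabla'(Y-I_hY)\cdot\nabla'\hat z,$$

where $Q$ is any pentahedron over $\tau$.

We compute $J_\tau$ in the model case $P_1=(0,-t')$, $P_2=(s,0)$, $P_3=(0,t')$. We replace $Y$ by the harmonic polynomial $\frac p2(x_1^2-x_2^2)+qx_1x_2$ and write $\nabla'\zeta=(\zeta_1,\zeta_2)$. The gradient of the interpolant of this polynomial is $(sp(1+t^2)/2,0)$. The centroids of $T_1,T_2,T_3$ lie over $(s/4,t'/4)$, $(s/2,0)$ and $(s/4,-t'/4)$. By (3.3),

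$$\frac{J_\tau}{|\tau|}=\frac13\Big[\frac{t'}2(q\zeta_1-p\zeta_2)+\frac12\Big(\frac{q\zeta_1}{t'}-t'^3p\zeta_2\Big)\Big]=\frac{1+t^2}{6t'}\left(q\zeta_1-t^2p\zeta_2\right).$$

Here the first term in the bracket comes from $T_1$ and $T_3$, and the second from $T_2$.

On a good triangle, Taylor expansion and (5.4) reduce $J_\tau$ to this case, scaled by $\ell$, with

$$(p,q)=\lambda(\lambda-1)r^{\lambda-2}(\sin\lambda\varphi,\cos\lambda\varphi),\qquad(\zeta_1,\zeta_2)=(B'\sin\lambda\varphi,\ \lambda r^{-1}B\cos\lambda\varphi).$$

Evaluating at the centroid of $\tau\subset G_l$, $l\le L-2$, we find

$$J_\tau=|\tau|\,\ell\,r^{\lambda-3}\Big[\frac{1+t^2}{6t}\lambda(1-\lambda)|\sin\lambda\varphi\cos\lambda\varphi|\,(\lambda t^2B-rB')+O(\epsilon W(r_l))\Big]. \tag{5.9}$$

This also holds on the triangles that are not good, where $\epsilon=1$. The contribution of $G_{L-1}$ is exponentially small.

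By (5.2) and (5.3), the error terms in (5.9) sum to at most

$$ch^\vartheta\sum_l2^{-l}(r_l/h)^{\lambda-\mu}W(r_l).$$

This is $o(h^\vartheta)$ by dominated convergence, since $r_l/h\to0$ for fixed $l$. All main terms have the sign of $1-\lambda$, because $B>0>B'$. Those with $h\le r\le2h$ already sum in modulus to at least $ch^2\cdot h^{2-\mu}\cdot h^{\lambda-3}=ch^\vartheta$. □

*Proof of Theorem 3.2.* We use the mirrored mesh and the setting (4.3), with $g\ne0$ by Lemma 2.1. Choose $\psi$ with $\int_Zg\psi\ne0$, and put $v_h=y_h-E_hy$. Every continuous piecewise linear $w_h$ with $\|w_h\|\le c$ satisfies

$$a(y-E_hy,w_h)=a(v_h,w_h)+(\partial_ny-\partial_n^hy_h,w_h)_\Gamma+o(h^\vartheta). \tag{5.10}$$

*The adjoint state.* For $w_h=z_h$ the boundary term vanishes. Lemma 5.3 and (4.6) show that Lemma 5.2 applies with $X_h=h^\vartheta$. Therefore

$$\|\nabla v_h\|_{\Omega_{C\rho_h}}\ge ch^{\vartheta+\kappa/\mu}.$$

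Fix $\gamma\in(\alpha^*,\lambda)$. On the same set, the norms of $\nabla(y-E_hy)$ and $\nabla y$ are bounded by $ch\rho_h^{\lambda-\mu}$ and $c\rho_h^\gamma$, see (4.4) and (2.3). As $t\to0$, the exponents of $h$ in these bounds tend to $\lambda/\mu$ and $\gamma/\mu$, which both exceed $\vartheta$. Thus (3.8) holds for $y-y_h$ and for $y_h$ if $t$ is small enough in terms of $\lambda$, $\mu$ and $\varepsilon$.

*The control.* Let $u_a<0<u_b$. From $\|\nabla v_h\|\le ch$ and (3.3) we get $\|\nabla'v_h(\cdot,kh)\|_G\le ch^{1/2}$. The plane inverse inequality and the Sobolev embedding give

$$\|v_h(\cdot,kh)\|_{L^\infty(G)}\le ch^{-1/4}\|v_h(\cdot,kh)\|_{L^{8/\mu}(G)}\le ch^{1/4}.$$

The function $\bar p$ is continuous on $\bar\Omega$ and vanishes on the edge. Hence $\bar p$, $E_h\bar p$ and $\bar p_h$ tend to zero uniformly on $\{r<h\}$. For small $h$ we thus have $\bar u=-\bar p/\nu$ and $\tilde u_h=-\bar p_h/\nu$ there, and the lower bound carries over.

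*The flux.* We cut off $z$ near the edge by a holomorphic factor. Choose an integer $n\ge2/\kappa$ and a polynomial $b$ with $b(x)=O(x^n)$ at $0$ and $b(x)=1+O((1-x)^n)$ at $1$. Put $\Phi(\xi)=b(\xi/(\xi+i))$. For $\operatorname{Im}\xi\ge0$ and $0\le j\le2$,

$$|(\xi\partial_\xi)^j\Phi|\le c\min\{1,|\xi|^n\},\qquad|(\xi\partial_\xi)^j(\Phi-1)|\le c\min\{1,|\xi|^{-n}\}.$$

With $\rho=\rho_h|\log h|$ and $\xi=(r/\rho)^\kappa e^{i\lambda\varphi}$, define

$$z^*=-\chi\operatorname{Im}\left(\Phi(\xi)Be^{-i\lambda\varphi}\right).$$

Since $a_r\kappa^2=a_\varphi\lambda^2$, the product rule gives

$$r^2\mathcal L\left(\Phi(\xi)Be^{-i\lambda\varphi}\right)=-2a_r\kappa\,\xi\Phi'(\xi)e^{-i\lambda\varphi}(rB'+\kappa B).$$

The identity $xK_\kappa'(x)+\kappa K_\kappa(x)=-xK_{1-\kappa}(x)$ shows that $|rB'+\kappa B|\le c(r/h)^\kappa(1+r/h)^{-\lambda}$. Thus $z^*$ satisfies (5.5) with

$$W_l=cW(r_l)\min\{1,r_l/\rho\}^2,\qquad F_l=c2^{-l/2}W_l+c\frac{(r_l/h)^\kappa}{(1+r_l/h)^\lambda}\min\{r_l/\rho,\rho/r_l\}^2.$$

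By Lemma 5.1, (5.7) and (4.6),

$$|a(v_h,z_h^*)|\le ch^\vartheta\left((\rho_h/\rho)^\beta+(\rho/h)^\kappa\right)=o(h^\vartheta).$$

The difference $z^*-z$ satisfies the first inequality of (5.5) with $W_l=cW(r_l)\min\{1,\rho/r_l\}^2$. Using (4.4), $\kappa<1/2$ and $z_h|_\Gamma=0$, we obtain

$$|a(y-E_hy,z_h^*-z_h)|\le ch^\vartheta(\rho/h)^{\lambda-\mu-\kappa}=o(h^\vartheta),\qquad\|z_h^*\|_\Gamma\le c\rho^{1/2}(\rho/h)^{-\kappa}.$$

Now (5.10) with $w_h=z_h^*$ and Lemma 5.3 yield

$$\|\partial_ny-\partial_n^hy_h\|_\Gamma\ge ch^\vartheta\rho^{-1/2}(\rho/h)^\kappa.$$

Apart from a logarithmic factor, the right-hand side is a power of $h$ whose exponent tends to $\vartheta-1/(2\mu)$ as $t\to0$. This proves (3.9). □

*Proof of the negative statement of Theorem 3.4.* We use the translated mesh. Let $f_h=z_h$ for $h<r<2h$, and $f_h=0$ elsewhere. The nodal values of $z_h$ in this region are bounded, and they are bounded away from zero on a fixed fraction of it. So $\|f_h\|\sim h$ and $a(S_hf_h,z_h)=\|f_h\|^2\sim h^2$. The inequality $\|v/r\|\le c\|\nabla v\|$ gives $\|\nabla S_hf_h\|\le c\|rf_h\|\le ch^2$. Lemma 5.2 with $X_h=h^2$ therefore shows

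$$\|r^{-\alpha}\nabla S_hf_h\|\ge ch^{1+\kappa/\mu}\rho_h^{-\alpha}\|f_h\|.$$

As $t\to0$, the exponent of $h$ tends to $1-\alpha/\mu$, which is negative for $\alpha>\mu$. □

## 6 Examples

**Example 6.1.** We exhibit data that satisfy all assumptions of Theorem 3.2 and have a nonempty active set. Let $\bar p=\nu\chi_0Y\sin\pi x_3$, with $\chi_0$ from Section 2. Take $u_b>0$, and let $-u_a\in(0,\max\bar p/\nu)$ be a regular value of $\bar p/\nu$. Put

$$\bar u=\Pi(-\bar p/\nu),\qquad y_d=S\bar u+\Delta\bar p.$$

Then $y_d$ is Hölder continuous, (1.2) holds, and $\bar p\notin H^2(\Omega)$. The set $\Sigma$ is a compact smooth surface in $\Omega$, so (3.5) is satisfied.

**Example 6.2.** Divergence does not require extreme triangles. Let the data be as in Theorem 3.2. By (2.3), (4.4) and (4.7), the norm $\|r^{-\alpha}\nabla E_h\bar p\|$ is bounded for $\alpha<\lambda$. The second estimate of Lemma 5.2 thus shows that, on the mirrored mesh,

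$$\|r^{-\alpha}\nabla\bar p_h\|\to\infty\qquad\text{if}\qquad\vartheta\,\frac{\mu+2\kappa}{1+2\kappa}<\alpha<\lambda.$$

This interval is nonempty exactly when $2\kappa<\lambda-\mu$.

Consider the L-shaped prism, $\lambda=2/3$, with $\mu=1/3$. For $t=1/6$ the good triangles have an apex angle of about $19^\circ$, and the interval contains $[0.654,2/3)$. For $t=1/10$ it contains $[0.585,2/3)$. Here $\alpha^*=4/9<1/2$, so for small $t$ the discrete flux is unbounded in $L^2(\Gamma)$ as well. The second order estimate (3.6) holds on all these families.

**Example 6.3.** The effect also occurs for smooth solutions. Let $\Omega=(0,1)^3$ and $y=\prod_{i=1}^3x_i(1-x_i)$, and grade the mesh with $\mu<1$ towards the edge $x_1=x_2=0$. Then $\lambda=2$, $Y=2x_1x_2$ and $g=x_3(1-x_3)/2$. We have

$$|\nabla y|+|\nabla\partial_3y|+|\nabla'^2(y-gY)|\le cr.$$

Hence the left-hand side of (2.3) is finite and (2.4) holds.

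The proofs of (4.4)–(4.6), of Lemmas 5.1–5.3, and of (3.8) for $y_h$ use only these properties together with $\lambda\ne1$ and $\mu<\min\{1,\lambda\}$. They therefore apply with $f_h=f=-\Delta y$ and $\vartheta=3-\mu$. By Hölder's inequality, whenever

$$2<q\le\infty\qquad\text{and}\qquad\mu(3-\mu)<1-2/q,$$

there is an admissible family on which $\|\nabla S_hf\|_{L^q(\Omega)}\to\infty$. By (3.4), the nodal interpolants of $y$ on the same meshes converge with order one in $W^{1,\infty}(\Omega)$.
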